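# A Short Proof of the Limit Theorem for Quantum Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sreekumar and Berta determined the limit distribution of the quantum relative entropy between two estimated states by applying an operator Taylor formula and dominating its remainders. We give a self-contained proof of about one page under the same hypotheses, including singular states. It rests on the linear equation $tAX+(1-t)XB=A-B$. Integrating the solution over $t\in[0,1]$ gives $\log A-\log B$, and taking the trace of the equation then gives a formula of Lesniewski and Ruskai for the relative entropy. Both identities are exact, and the theorem follows from them by continuous mapping. We also correct an algebraic slip in the printed form of the two-sample null limit, and evaluate that limit for Pauli tomography.

**Index Terms.** Quantum relative entropy, limit distribution, Sylvester equation, continuous mapping theorem, state tomography.

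## I. Introduction

The relative entropy $\mathsf D(\rho\|\sigma)$ of two unknown quantum states can be estimated by reconstructing the states from measurements and evaluating $\mathsf D$ on the reconstructions $\rho_n,\sigma_n$. Error bars and tests based on this estimate require the distribution of its error. Suppose that, for some $r_n\to\infty$,

$$\big(r_n(\rho_n-\rho),\,r_n(\sigma_n-\sigma)\big)\xrightarrow{w}(L_1,L_2).$$

The main theorem of Sreekumar and Berta [1, Theorem 1] transfers this convergence to $\mathsf D(\rho_n\|\sigma_n)$. It identifies the limit of the error at scale $r_n^{-1}$ in general, and at the finer scale $r_n^{-2}$ when $\rho=\sigma$.

The two scales suggest expanding the relative entropy to second order. Since the operators need not commute, this brings in second derivatives of the matrix logarithm and operator-valued remainders. We avoid the expansion by using two exact identities for positive definite states:

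$$\log A-\log B=\Lambda(A,B;A-B),\qquad \mathsf D(A\|B)=Q(A,B;A-B).\tag{1}$$

Here $\Lambda$ and $Q$ are continuous functions, respectively linear and quadratic in their last argument. The scaling can therefore be moved inside them. For example, when $\rho=\sigma$,

$$r_n^2\,\mathsf D(\rho_n\|\sigma_n)=Q\big(\rho_n,\sigma_n;r_n(\rho_n-\sigma_n)\big)\xrightarrow{w}Q(\rho,\rho;L_1-L_2).$$

The general case follows from this one and the first identity in (1). We derive both identities from the spectral theorem and one scalar integral.

The two-sample null limit printed in [1, Eq. (10)] needs a correction, since it can be negative. The slip occurs in the final simplification of the limit in that proof. We prove the limit that the calculation in [1] reaches just before this step; see Remark 2.

### A. Related Work

For classical $f$-divergences, limit theorems of this kind were obtained in [2] by the functional delta method. The quantum proof in [1] applies Taylor's theorem to $(A,B)\mapsto A(\log A-\log B)$. It bounds four double-integral remainders, passes to almost surely convergent versions by Skorokhod's theorem, and applies dominated convergence for Bochner integrals. Singular states are handled by further regularization and projection arguments.

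A shorter route can be assembled from the delta method and known perturbation formulas. In particular, Grace and Guha [3] expand the relative entropy of two nearby states and find the quadratic form in (3) below. Their derivation uses the second-order Daleckii–Krein expansion and trace identities for second divided differences. The present proof uses no second derivative, Taylor theorem or delta method. It obtains even the first derivative of the logarithm as a by-product.

The identities (1) are known. The first is a finite-dimensional case of the perturbation formula of Daleckii–Krein and Birman–Solomyak; see [4]. The second is due to Lesniewski and Ruskai [5, Theorem 2.5], who also compute the Hessian of the relative entropy from it. Ruskai [6] used it to give an elementary proof of strong subadditivity. Our form becomes [6, Eq. (7)] after taking adjoints and substituting $s=t/(1-t)$. We also use the standard three-point identity for Bregman divergences [7]. Our contribution is the route to the limit theorem: we read both identities off one linear equation and apply them directly to the estimators.

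### B. Paper Organization

Section II fixes notation and lists the facts from probability that we use. Section III states the theorem, Section IV applies it to tomography, and Section V concludes. Section VI contains the proofs. The Appendix compares the different forms of the null limit and is not needed for the theorem.

## II. Preliminaries

### A. Notation

All operators act on a complex Hilbert space of finite dimension $d$. A state is a positive semidefinite operator of unit trace. We write $A>0$ if $A$ is positive definite, and $A\ll B$ if $\operatorname{supp}A\subseteq\operatorname{supp}B$. Logarithms are natural. The logarithm of a singular state is taken on its support and set to zero on its kernel.

### B. Weak Convergence

Convergence in distribution is denoted by $\xrightarrow{w}$. Let $Y_n\xrightarrow{w}Y$ in a finite-dimensional space. We use the following standard facts [8, Chapter 2].

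- **(W1)** If $C_n$ tends in probability to a constant $c$, then $(C_n,Y_n)\xrightarrow{w}(c,Y)$. If $r_n\to\infty$, then $Y_n/r_n\to0$ in probability.
- **(W2)** If $\phi$ is continuous on a set containing the values of $Y$ and of all $Y_n$, then $\phi(Y_n)\xrightarrow{w}\phi(Y)$.
- **(W3)** Changing $Y_n$ on events whose probabilities tend to zero preserves the convergence.
- **(W4)** If all $Y_n$ lie in a fixed closed set, then so does $Y$ almost surely.

### C. Fréchet Derivative

For $A>0$, the derivative $D[\log A]$ is the linear map on Hermitian operators satisfying

$$\log(A+H)-\log A=D[\log A](H)+o(\|H\|)\qquad(H\to0).$$

For a singular state $A$, the derivative is taken within the operators on $\operatorname{supp}A$.

### D. Quantum Relative Entropy

For states $\rho\ll\sigma$, the relative entropy is

$$\mathsf D(\rho\|\sigma)=\operatorname{Tr}[\rho(\log\rho-\log\sigma)].$$

It is $+\infty$ for all other pairs. For Hermitian $H,K$ on $\operatorname{supp}\rho$, we write

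$$g_\rho(H,K)=\operatorname{Tr}\big[H\,D[\log\rho](K)\big].$$

This is the Bogoliubov–Kubo–Mori inner product.

## III. Main Results

Let $\rho,\sigma$ be fixed states, let $\rho_n,\sigma_n$ be random states, and let $0<r_n\to\infty$. The estimators may be dependent, and any of the states may be singular.

**Theorem 1 (Limit distribution for quantum relative entropy).** *Assume that $\rho_n\ll\sigma_n\ll\sigma$, that $\rho_n\ll\rho\ll\sigma$, and that*

$$\big(r_n(\rho_n-\rho),\,r_n(\sigma_n-\sigma)\big)\xrightarrow{w}(L_1,L_2).$$

*(i) (Two-sample alternative) We have*

$$r_n\big(\mathsf D(\rho_n\|\sigma_n)-\mathsf D(\rho\|\sigma)\big)\xrightarrow{w}\operatorname{Tr}\big[L_1(\log\rho-\log\sigma)-\rho\,D[\log\sigma](L_2)\big].\tag{2}$$

*(ii) (Two-sample null) If moreover $\rho=\sigma$, then*

$$r_n^2\,\mathsf D(\rho_n\|\sigma_n)\xrightarrow{w}\tfrac12\operatorname{Tr}\big[(L_1-L_2)\,D[\log\rho](L_1-L_2)\big].\tag{3}$$

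The proof, in Section VI-A, treats (ii) first. Part (ii) then disposes of the only term in (i) that involves $\log\rho_n$. As a result, the case where $\rho$ has smaller support than $\sigma$ needs no separate argument.

**Remark 2 (Form of the null limit).** The limit in (ii) is printed in [1, Eq. (10)] as

$$\operatorname{Tr}\big[L_1D[\log\rho](L_1-L_2)\big]+\tfrac12\operatorname{Tr}\big[\rho\,D^2[\log\rho](L_1-L_2,L_1-L_2)\big],\tag{4}$$

where $D^2$ is the second Fréchet derivative. To see that this cannot hold in general, take

$$\rho=\sigma=\rho_n=I/2,\qquad \sigma_n=I/2+Z/r_n,\qquad Z=\operatorname{diag}(1,-1),\qquad r_n=n+2.$$

Then $L_1=0$, $L_2=Z$, and

$$r_n^2\,\mathsf D(\rho_n\|\sigma_n)=-\tfrac12r_n^2\log(1-4r_n^{-2})\to2,$$

whereas (4) equals $-2$. The integral expression obtained in the proof in [1], before it is rewritten as (4), equals

$$\operatorname{Tr}\big[L_1D[\log\rho](L_1-L_2)\big]+\tfrac12\operatorname{Tr}\big[\rho\big(D^2[\log\rho](L_1,L_1)-D^2[\log\rho](L_2,L_2)\big)\big].\tag{5}$$

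The Appendix shows that (5) is exactly the limit in (3). In the one-sample case $\sigma_n=\sigma$ we have $L_2=0$, and all three expressions agree.

Theorem 1 also gives the commutative formulas of [1, Corollary 3] as they are stated there.

**Corollary 3 (Commutative case).** *If $\rho,\sigma,L_1,L_2$ commute, the limits in (2) and (3) are, respectively,*

$$\operatorname{Tr}\big[L_1(\log\rho-\log\sigma)-L_2\rho\sigma^{-1}\big]\qquad\text{and}\qquad\tfrac12\operatorname{Tr}\big[(L_1-L_2)^2\rho^{-1}\big],$$

*with inverses taken on the supports.*

*Proof.* If $A>0$ commutes with $H$, simultaneous diagonalization gives $D[\log A](H)=A^{-1}H$. ∎

## IV. Application

The Gaussian limit (2) for Pauli tomography is computed in [1, Section IV]. We record the corresponding null limit, which is the one needed to test whether two sources emit the same state.

Let $d=2^N$, and let $\gamma_1,\dots,\gamma_{d^2-1}$ be the non-identity $N$-qubit Pauli operators. They have eigenvalues $\pm1$ and satisfy $\operatorname{Tr}[\gamma_j\gamma_k]=d\,\delta_{jk}$. Every state has the expansion

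$$\rho=\frac1d\Big(I+\sum_js_j\gamma_j\Big),\qquad s_j=\operatorname{Tr}[\rho\gamma_j].$$

Measure each $\gamma_j$ on $n$ fresh copies of $\rho$, and replace $s_j$ in this expansion by the mean outcome. Let $\hat\rho_n$ be the resulting operator if it is positive definite, and $I/d$ otherwise. Construct $\hat\sigma_n$ in the same way from independent copies of $\sigma$.

**Proposition 4 (Null limit for Pauli tomography).** *If $\rho=\sigma>0$, then*

$$n\,\mathsf D(\hat\rho_n\|\hat\sigma_n)\xrightarrow{w}\frac1{d^2}\sum_{j,k}\sqrt{(1-s_j^2)(1-s_k^2)}\;g_\rho(\gamma_j,\gamma_k)\,\xi_j\xi_k,\tag{6}$$

*where the $\xi_j$ are independent standard normal variables. For $\rho=I/d$, the limit is chi-squared with $d^2-1$ degrees of freedom.*

The proof, in Section VI-B, combines (3) with the central limit theorem.

## V. Concluding Remarks

Both parts of Theorem 1 come from the equation $tAX+(1-t)XB=A-B$. Its solution is linear in the right-hand side, which accounts for the scale $r_n^{-1}$. Because the two states have equal trace, taking the trace of the equation produces a second factor $A-B$, which accounts for the scale $r_n^{-2}$.

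The argument uses finite dimension to ensure that a state is bounded below on its support. The results of [1] on infinite-dimensional systems, Rényi divergences and measured relative entropy are separate theorems, which we have not treated.

## VI. Proofs

For $A,B>0$, Hermitian $H$ and $t\in[0,1]$, consider the Sylvester equation

$$tAX+(1-t)XB=H.\tag{7}$$

**Lemma 5 (Exact identities).**

*(a) Equation (7) has a unique solution $X_t=X_t(A,B;H)$. The functions*

$$\Lambda(A,B;H)=\int_0^1X_t\,dt,\qquad Q(A,B;H)=\int_0^1(1-t)\operatorname{Tr}[HX_t]\,dt$$

*are jointly continuous in $(A,B,H)$. The first is linear in $H$ and the second is quadratic in $H$.*

*(b) We have $\log A-\log B=\Lambda(A,B;A-B)$ and $D[\log A](H)=\Lambda(A,A;H)$.*

*(c) If $A,B$ are states, then $\mathsf D(A\|B)=Q(A,B;A-B)$ and $Q(A,A;H)=\frac12\operatorname{Tr}\big[H\,D[\log A](H)\big]$.*

*Proof.* (a) Choose orthonormal eigenbases $Au_i=a_iu_i$ and $Bv_j=b_jv_j$. For any operator $M$, write $M_{ij}=\langle u_i,Mv_j\rangle$. Then (7) reads

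$$\big(ta_i+(1-t)b_j\big)X_{ij}=H_{ij}.\tag{8}$$

The coefficients are positive, so the linear map $X\mapsto tAX+(1-t)XB$ is invertible. This map depends continuously on $(t,A,B)$. By Cramer's rule in any fixed basis, so does its inverse. Integration over the compact interval $[0,1]$ preserves continuity, and $X_t$ is linear in $H$. This proves (a).

(b) For $H=A-B$ we have $H_{ij}=(a_i-b_j)\langle u_i,v_j\rangle$. Hence (8) gives

$$\Lambda(A,B;A-B)_{ij}=\langle u_i,v_j\rangle\int_0^1\frac{a_i-b_j}{ta_i+(1-t)b_j}\,dt=(\log a_i-\log b_j)\langle u_i,v_j\rangle.$$

The right-hand side is $(\log A-\log B)_{ij}$, which proves the first identity. In particular,

$$\log(A+H)-\log A=\Lambda(A+H,A;H)=\Lambda(A,A;H)+o(\|H\|),$$

because the linear map $\Lambda(A+H,A;\cdot)$ tends to $\Lambda(A,A;\cdot)$ as $H\to0$. This proves the second.

(c) Take the trace of (7) with $H=A-B$. Since $\operatorname{Tr}H=0$, we get $t\operatorname{Tr}[AX_t]+(1-t)\operatorname{Tr}[BX_t]=0$, that is,

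$$\operatorname{Tr}[AX_t]=(1-t)\operatorname{Tr}[(A-B)X_t].$$

Integrate over $t$. By (b) the left-hand side becomes $\mathsf D(A\|B)$, and by definition the right-hand side becomes $Q(A,B;A-B)$.

Now let $B=A$ and $v_j=u_j$, and let $H$ be any Hermitian operator. By (8),

$$\operatorname{Tr}[HX_t]=\sum_{i,j}\frac{|H_{ij}|^2}{ta_i+(1-t)a_j}.$$

Exchanging $i$ and $j$ shows that this is unchanged under $t\mapsto1-t$. The weight $1-t$ in $Q(A,A;H)$ may therefore be replaced by $t$, and hence by their average $\frac12$. Thus $Q(A,A;H)=\frac12\operatorname{Tr}[H\Lambda(A,A;H)]$, and (b) completes the proof. ∎

### A. Proof of Theorem 1

By (W1), $(\rho_n,\sigma_n)\to(\rho,\sigma)$ in probability. We have $\rho_n\ll\rho$ and $\sigma_n\ll\sigma$, and positive definiteness on a fixed subspace is an open condition. Hence, with probability tending to one,

$$\operatorname{supp}\rho_n=\operatorname{supp}\rho\qquad\text{and}\qquad\operatorname{supp}\sigma_n=\operatorname{supp}\sigma.$$

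Redefine $(\rho_n,\sigma_n)$ to be $(\rho,\sigma)$ whenever this fails. By (W3), this affects neither the hypotheses nor the conclusions.

Put $L_{1,n}=r_n(\rho_n-\rho)$ and $L_{2,n}=r_n(\sigma_n-\sigma)$. All these operators are supported in $\operatorname{supp}\sigma$, and by (W4) so are $L_1,L_2$. We restrict to that subspace, so that $\sigma,\sigma_n>0$. By (W1),

$$(\rho_n,\sigma_n,L_{1,n},L_{2,n})\xrightarrow{w}(\rho,\sigma,L_1,L_2).\tag{9}$$

**Two-sample null.** Here $\rho=\sigma$, so $\rho_n>0$ as well. Lemma 5(a) and (c), together with (9) and (W2), give

$$r_n^2\,\mathsf D(\rho_n\|\sigma_n)=Q(\rho_n,\sigma_n;L_{1,n}-L_{2,n})\xrightarrow{w}Q(\rho,\rho;L_1-L_2).$$

By the second identity in Lemma 5(c), this is (3).

**Two-sample alternative.** The definition of $\mathsf D$ gives

$$\mathsf D(\rho_n\|\sigma_n)-\mathsf D(\rho\|\sigma)=\mathsf D(\rho_n\|\rho)+\operatorname{Tr}[(\rho_n-\rho)(\log\rho-\log\sigma)]-\operatorname{Tr}[\rho_n(\log\sigma_n-\log\sigma)].$$

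After multiplication by $r_n$, Lemma 5(b) turns the right-hand side into

$$r_n\mathsf D(\rho_n\|\rho)+\operatorname{Tr}\big[L_{1,n}(\log\rho-\log\sigma)-\rho_n\Lambda(\sigma_n,\sigma;L_{2,n})\big].$$

Part (ii), applied to the pair of estimators $(\rho_n,\rho)$, shows that $r_n^2\mathsf D(\rho_n\|\rho)$ converges weakly. So the first term tends to zero in probability. By (9) and (W2), the second term converges weakly to

$$\operatorname{Tr}\big[L_1(\log\rho-\log\sigma)-\rho\,\Lambda(\sigma,\sigma;L_2)\big].$$

By (W1) and (W2), the sum has the same limit. Since $\Lambda(\sigma,\sigma;L_2)=D[\log\sigma](L_2)$, this proves (2). ∎

### B. Proof of Proposition 4

A measurement of $\gamma_j$ has mean $s_j$ and variance $1-s_j^2$. Since $\rho>0$, the probability that either estimate is replaced by $I/d$ tends to zero. The central limit theorem and (W3) show that the hypotheses of Theorem 1 hold with $r_n=\sqrt n$, where $L_1,L_2$ are independent copies of

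$$L=\frac1d\sum_j\sqrt{1-s_j^2}\;\xi_j\gamma_j.$$

The difference $L_1-L_2$ has the law of $\sqrt2\,L$. The limit in (3) therefore has the law of $g_\rho(L,L)$, which is (6). If $\rho=I/d$, then $s_j=0$ and $g_\rho(\gamma_j,\gamma_k)=d\operatorname{Tr}[\gamma_j\gamma_k]=d^2\delta_{jk}$, so the limit is $\sum_j\xi_j^2$. ∎

## Appendix: Comparison of the Null Formulas

We work on $\operatorname{supp}\rho$. By Cramer's rule, $X_t(A,A;H)$ is smooth in $(t,A)$, so Lemma 5(b) shows that the logarithm is twice differentiable. Taking the trace of (7) with $B=A$ and integrating over $t$ gives

$$\operatorname{Tr}\big[A\,D[\log A](H)\big]=\operatorname{Tr}H\qquad\text{for all }A>0.$$

Differentiating at $A=\rho$ in the direction $H$ yields

$$\operatorname{Tr}\big[\rho\,D^2[\log\rho](H,H)\big]=-g_\rho(H,H).\tag{10}$$

In an eigenbasis of $\rho$ with eigenvalues $p_i$, equation (8) gives

$$g_\rho(H,K)=\sum_{i,j}H_{ji}K_{ij}\int_0^1\frac{dt}{tp_i+(1-t)p_j}.$$

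The integral is symmetric in $i,j$, so $g_\rho$ is symmetric. Write $g_{kl}=g_\rho(L_k,L_l)$. By (10), expression (5) equals

$$g_{11}-g_{12}-\tfrac12g_{11}+\tfrac12g_{22}=\tfrac12g_\rho(L_1-L_2,L_1-L_2),$$

which is the limit in (3). Expression (4) instead equals

$$g_{11}-g_{12}-\tfrac12(g_{11}-2g_{12}+g_{22})=\tfrac12(g_{11}-g_{22}).$$

The two agree exactly when $g_\rho(L_2,L_1-L_2)=0$.
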